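# On the Impact of the Delay Function on Capability-Bounded Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Jia and Rinard showed that bounding player capability makes pure Nash equilibria of symmetric network congestion games PLS-complete to find. They then turned to two restricted games, DncDaS and the Gold and Mines Game (GMG), in which all resources of a kind share one cost function. We fix that function, so that an instance contains no weights, and ask which functions make the games hard.

We prove that best-response dynamics converge in polynomially many steps if and only if the first $h$ values of each cost function are integer combinations of a bounded number of reals, with coefficients polynomial in $h$. This holds for every function in general congestion games with identical resources. It holds in DncDaS and GMG for monotone, polynomially bounded functions that are nondegenerate at loads one and two. Among such functions, finite sums of real powers obey a dichotomy: polynomials give fast convergence, and all others give PLS-hardness under reductions with polynomial advice. For $x^\alpha$, quasi-polynomial time can replace the advice. Under ordinary reductions, DncDaS with delay $x+1/x$ is PLS-complete on series-parallel graphs, and GMG is PLS-complete when gold is split equally and every mine costs 1.

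**Keywords:** Congestion game · Player capability · Local search · Best-response dynamics.

## 1 Introduction

Comparing equilibria across levels of player capability presumes that the players can reach them. Yang, Jia and Rinard [13] measure capability by the size of the program that describes a strategy, and they show that this presumption can fail. A pure Nash equilibrium (PNE) of a symmetric network congestion game can be found by minimum-cost flow [4], but the problem becomes PLS-complete once program size is bounded.

Their reduction gives the edges different delay functions, with exponentially large values. In view of this hardness, they restrict their analysis to DncDaS, where all edges share one delay function $d$. They also introduce GMG, which has one payoff function for gold and one for mines. For both games they find necessary and sufficient conditions on these functions for capability to be always beneficial or always harmful. On the complexity of the two games, they obtain only membership in PLS.

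We ask for the corresponding conditions on computation: *which shared functions let players reach an equilibrium?* Once the function is fixed, the input contains no large numbers. For $d(x)=x$ the potential is a small integer, so convergence is fast. One might expect the same for $d(x)=\sqrt x$, whose values are even smaller. We show that this is false.

The deciding quantity is the number of distinct small integer combinations of $d(1),\dots,d(h)$, which we call the *spread* of $d$. The spread bounds the number of values of the potential, and hence the convergence time. Our main result is that this bound is tight up to polynomial changes. If there are many combinations, their differences occur at many scales. We use these scales as the weights of a lexicographic search problem, and we use the capability bound to embed that problem in a symmetric game.

**Summary of contributions.** The statements on DncDaS and GMG assume the conditions in the first row of Table 1.

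- We characterize the functions for which best-response dynamics converge in polynomially many steps. The condition is the same for general congestion games with identical resources, for DncDaS and for GMG. It needs no complexity assumption (Theorems 1–3).
- We show that a spread of $2^{h^{\Omega(1)}}$ makes each of these games PLS-hard under reductions with polynomial advice. Every finite sum of real powers that is not a polynomial has such a spread, and so does $\log(1+x)$ (Theorem 4).
- We prove that DncDaS and GMG are PLS-complete under ordinary reductions, already for simple fixed functions (Theorem 5).
- We show that DncDaS with delay $x^\alpha$, $\alpha>0$, has a polynomial-time algorithm exactly when $\alpha$ is an integer, unless all of PLS can be solved in quasi-polynomial time (Theorem 6).

**Additional related work.** Ackermann, Röglin and Vöcking [1] characterize the strategy spaces that guarantee fast convergence for all delay functions. We instead fix the function and let the strategy spaces vary. Fotakis et al. [5] prove PLS-completeness for series-parallel networks, and separately for the delay $d(x)=x$, using exponentially large player weights. Our players are unweighted. Ganian et al. [6] analyze local search in terms of the number of distinct weights. Scheder and Tantow [11] prove the hardness of the lexicographic problem from which we reduce. They apply it to congestion games whose delays are step functions, exponentials or polynomials of growing degree.

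The closest precedents for hardness without weights concern proportional approval voting. Kraiczy and Elkind [7] use finite differences of $1/x$ to obtain superpolynomially long improvement sequences. A recent preprint [14] proves that local search for this rule is PLS-complete with unweighted ballots. Both concern the single function $1/x$. We know of no earlier classification over all functions.

## 2 Congestion games with a shared delay function

For $f:\mathbb Z^+\to\mathbb R$, let $\mathrm{CG}(f)$ be the class of congestion games with explicitly listed strategies in which every resource has delay $f$. A player pays $\sum_e f(x_e)$ over their resources, where $x_e$ is the load of $e$. A unilateral move changes the mover's cost and the potential $\Phi=\sum_e\sum_{x\le x_e}f(x)$ by the same amount [9].

The function $f$ is never part of the input. The *size* of a game is the total number of its players, resources and listed strategies. In later sections, vertices or lines take the place of listed strategies.

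**Definition 1.** A class of games is *fast* if a polynomial in the size bounds the length of every sequence of improving moves. It is *slow* if no polynomial bounds even the shortest best-response sequence from a given profile to a PNE. It is *PLS-hard with advice* if every PLS problem reduces to finding a PNE by polynomial-time maps that may read a polynomially long string depending only on the input length.

A class that is PLS-hard with advice has no polynomial-time algorithm unless every PLS problem is solved by polynomial-size circuits.

**Definition 2.** The *spread* of $f$ is $N_f(h)=|S_f(h)|$, where
$$S_f(h)=\Big\{\sum_{x=1}^h a_xf(x)\ :\ a_x\in\mathbb Z,\ |a_x|\le h\Big\}.$$

- $f$ is *tame* if there is a constant $c$ with the following property. For every $h\ge2$ there are reals $\theta_1,\dots,\theta_c$ such that each of $f(1),\dots,f(h)$ is an integer combination of them, with coefficients of absolute value at most $h^c$.
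- $f$ is *rich* if $N_f(h)\ge 2^{h^\varepsilon}$ for some $\varepsilon>0$ and all large $h$.

Every polynomial is tame, with its coefficients as the $\theta_i$. Both properties are unchanged when $f$ is negated.

**Lemma 1.** *A function is tame if and only if its spread is polynomially bounded.*

Appendix A gives the proof.

**Lemma 2.** *If every resource in a class of congestion games has one of two fixed tame delay functions $f$ and $g$, then the class is fast.*

*Proof.* In a game of size $h$, the coefficient of $f(x)$ in $\Phi$ counts the $f$-resources with load at least $x$. The same holds for $g$. Hence $\Phi\in S_f(h)+S_g(h)$, and $\Phi$ takes at most $N_f(h)N_g(h)$ values. Apply Lemma 1. ∎

For the converse we use *lexicographic search*. An instance is a list of predicates $C_1,\dots,C_k$ on Boolean variables, each depending on at most six variables. A flip of one variable is improving if it lexicographically increases $(C_1,\dots,C_k)$. The task is to find an assignment with no improving flip. This problem is PLS-complete, even when every predicate is a clause with at most four literals [11, Theorem 3].

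Write $\Delta f(x)=f(x+1)-f(x)$.

**Definition 3.** A *ladder* for $f$ of length $k$ and height $h$ is a list of positive numbers $W_1,\dots,W_k\in S_{\Delta^5f}(h)$ with $W_j\ge2W_{j+1}$ for $j<k$. Each $W_j$ is given by its integer coefficients.

**Lemma 3.** *For every $f$ and $h\ge2$, there is a ladder of height $2h^{32}$ whose length $k$ satisfies $2^k\ge N_f(h)/h^{125}$.*

*Proof.* Summation by parts gives
$$\sum_{x\le h}a_xf(x)=\Big(\sum_{x\le h}a_x\Big)f(1)+\sum_{y<h}\Big(\sum_{y<x\le h}a_x\Big)\Delta f(y).\tag{1}$$
Thus $N_f(h)\le(2h^2+1)N_{\Delta f}(h^2)\le h^4N_{\Delta f}(h^2)$. Applying this five times shows that $A_1=S_{\Delta^5f}(h^{32})$ has at least $N_f(h)/h^{124}$ elements. Put $k=\lfloor\log_2|A_1|\rfloor$.

Given $A_j$, let $W_j$ be its diameter. Bisect its convex hull, and let $A_{j+1}$ consist of its points in a half that contains at least half of them. Then $W_{j+1}\le W_j/2$, and $|A_j|\ge2$ for $j\le k$. Each $W_j$ is a difference of two elements of $A_1$, which gives the height. ∎

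**Lemma 4.** *Given $k$ predicates and a ladder for $f$ of length $k$ and height $h$, one can build a game in $\mathrm{CG}(f)$ whose profiles are the assignments. A flip is improving, neutral or worsening in the game exactly when it is so lexicographically. The construction takes time polynomial in $k$ and $h$.*

*Proof.* Discard unused variables and let the rest take values $z_l\in\{\pm1\}$. Each variable becomes a player with two strategies. All other players will have one strategy. Write $z^I=\prod_{l\in I}z_l$ and $D(y)=f(1)+\dots+f(y)$.

Fix a set $I$ of $i$ variables with $1\le i\le6$, an integer $x\ge1$ and a sign $\eta$. We build a gadget as follows. For each $\epsilon\in\{\pm1\}^I$ with $\epsilon^I=\eta$, create a resource and $x-1$ new players who use only that resource. Player $l\in I$ uses it exactly when $z_l=\epsilon_l$.

This resource contributes $F((\epsilon_lz_l)_{l\in I})$ to the potential, where
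$$F(y)=D\big(x-1+|\{l:y_l=1\}|\big).$$
Expand $F(y)=\sum_{J\subseteq I}\hat F_Jy^J$. The top coefficient is
$$\hat F_I=2^{-i}\sum_{j=0}^i(-1)^{i-j}\binom ijD(x-1+j)=2^{-i}\Delta^{i-1}f(x).$$
Summing over the $2^{i-1}$ choices of $\epsilon$ cancels every term with $\emptyset\ne J\ne I$. Up to a constant, the gadget therefore contributes
$$\tfrac12\,\eta\,\Delta^{i-1}f(x)\,z^I.$$

Each $64C_j$ is a multilinear polynomial with at most 64 terms and integer coefficients of absolute value at most 64. Each $\Delta^5f(x)$ is a signed sum of at most 32 values $\Delta^{i-1}f(x')$ with $x'\le x+5$. So $O(kh^2)$ gadgets give
$$\Phi(z)=\text{constant}-32\sum_jW_jC_j(z).$$
Since $W_j>\sum_{l>j}W_l$, the first predicate that a flip changes determines the sign of the change in $\Phi$.

Finally, add a resource of its own to each strategy. This makes the strategies distinct and nonempty, and changes $\Phi$ by a constant. ∎

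Instances in which all improvement sequences are long are classical [10]. To treat every superpolynomial spread, we need a lexicographic instance whose sequences are exponential in the number of predicates.

**Lemma 5.** *For every $\nu\ge1$ there are $3\nu$ predicates and an assignment from which every improving sequence needs at least $2^\nu$ flips to reach a local optimum. No assignment on such a sequence has a neutral flip.*

*Proof.* We use $\nu$ *gears* of three bits each. The words $000,100,110,111,011,001$ encode the positions $0,\dots,5$ modulo 6. Two of these words differ in one bit exactly when their positions are consecutive.

Let $p_j$ be the position of gear $j$, and fix $p_0=1$. The *lag* of gear $j$ is $\ell_j=(2p_{j-1}-p_j)\bmod 6$. The list of predicates is
$$\ell_1\le2,\ \dots,\ \ell_\nu\le2,\qquad \ell_1\le1,\ \ell_1=0,\ \dots,\ \ell_\nu\le1,\ \ell_\nu=0.$$
A predicate is false if it involves an invalid word. Start with $p_1=\dots=p_\nu=0$.

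The first $\nu$ predicates hold initially, and a flip that breaks one is worsening. Any other flip changes some $p_j$ by $\pm1$. It changes $\ell_j$ by $\mp1$ and preserves all earlier lags. It is therefore improving if the gear advances, and worsening otherwise. An advance of gear $j<\nu$ must take $\ell_{j+1}$ from 0 to 2.

So if gear $j$ has advanced $t_j$ times and $t_0=1$, then $\ell_j=2t_{j-1}-t_j$ as integers. The last gear with positive lag can always advance. Hence all lags vanish at a local optimum, and $t_\nu=2^\nu$. ∎

**Definition 4.** A class $\mathcal G$ *simulates* $f$ if a polynomial-time algorithm turns each $\Gamma\in\mathrm{CG}(f)$ into a game $G\in\mathcal G$ with the following property. There are a set of *proper* profiles of $G$ and a polynomial-time map from it onto the profiles of $\Gamma$ such that:

- every PNE of $G$ is proper and maps to a PNE of $\Gamma$;
- a best response from a proper profile leads to a proper profile, and the image either stays the same or changes by a best response of one player.

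**Theorem 1.** *Suppose that $\mathcal G$ simulates $f$.*

1. *If $f$ is not tame, then $\mathcal G$ is slow.*
2. *If $f$ is rich, then $\mathcal G$ is PLS-hard with advice. Moreover, for some $\delta>0$, arbitrarily large games in $\mathcal G$ have a profile from which every best-response sequence needs $2^{\mathrm{size}^\delta}$ moves to reach a PNE.*
3. *If a ladder of length $k$ and height at most $T(k)$ can be computed in time $T(k)$, then lexicographic search reduces to finding a PNE in $\mathcal G$, in time polynomial in $T(k)$ and the input length.*

*In particular, for every $f$, the class $\mathrm{CG}(f)$ is fast if $f$ is tame and slow otherwise.*

*Proof.* Take the ladder of Lemma 3 and put $\nu=\lfloor k/3\rfloor$. Apply Lemma 4 to the instance of Lemma 5, and simulate the resulting game. This gives a game of size $h^{O(1)}$.

Start at a proper profile that maps to the initial assignment. No flip is neutral, so each best response either keeps the assignment or makes an improving flip. Reaching a PNE therefore takes at least
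$$\big\lfloor N_f(h)^{1/3}/h^{43}\big\rfloor$$
moves. (If $\nu=0$, this bound is 0.) With Lemma 1, this proves part 1 and the convergence bound in part 2.

Part 3 is Lemma 4 followed by the simulation. If $f$ is rich, Lemma 3 gives ladders of every length $k$ and height $k^{O(1)}$. They do not depend on the predicates, so they can be supplied as advice. This proves the hardness in part 2.

The last statement follows from Lemma 2 and part 1, since $\mathrm{CG}(f)$ simulates $f$. ∎

### 2.1 Toll games

We now use a distance bound to simulate arbitrary strategy sets in a symmetric game. We first do so in an intermediate model that serves both DncDaS and GMG.

Fix a polynomially bounded $f$, a nondecreasing function $g$ with $g(1)<g(2)$, and a constant $\kappa>0$. In a *toll game*, players choose $s$–$t$ paths in an acyclic network. Each edge $e$ has a positive integer weight $a_e$ and is of one of three kinds:

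- a *gate* costs $a_eg(x_e)$;
- a *resource edge* has weight 1 and costs $f(x_e)$;
- a *private edge* has weight at least 2 and costs $a_e\kappa$ at every load.

A *lane* of length $w$ and toll $\tau\ge2w$ is a path of $w$ private edges whose weights sum to $\tau$.

Let $\Gamma\in\mathrm{CG}(f)$ have $n$ players and resources $1,\dots,m$, each in some strategy. Label the strategies of all players by distinct integers $\sigma\in\{1,\dots,q\}$. Put $B=m\max_{x\le n}|f(x)|$. Choose an integer $M\ge2(q+1)$ with
$$M\kappa>2B\qquad\text{and}\qquad M\big(g(2)-g(1)\big)>2B.$$
A fixed polynomial in the size of $\Gamma$ suffices. Define
$$H(\sigma)=M\big((q-\sigma)^2+1\big),\qquad \tau_0=mH(1)+2(1+mq),\qquad b=3+m(q+1).$$

The toll game $T_\Gamma$ has $n$ players. Its network has a source $s$, hubs $v_0,\dots,v_m=t$, and the following parts.

- For each player $i$ of $\Gamma$, a lane of length 1 and toll 2 leads from $s$ to a gate of weight $M$. For each strategy $\sigma$ of $i$, a lane of length $1+m(q-\sigma)$ and toll $\tau_0-mH(\sigma)$ leads from the head of this gate to $v_0$.
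- For each resource $j$, there is a resource edge $(u_j,v_j)$ with a new tail $u_j$. For each $\sigma$, a lane of toll $H(\sigma)$ leaves $v_{j-1}$. If strategy $\sigma$ contains $j$, this lane has length $\sigma$ and ends at $u_j$. Otherwise it has length $\sigma+1$ and ends at $v_j$.

The network is series-parallel. Let $P_\sigma$ be the path that takes the lanes labelled $\sigma$ throughout. It has exactly $b$ edges and uses exactly the resource edges of $\sigma$. The strategy space of $T_\Gamma$ may be any set of paths with at most $b$ edges that includes every $P_\sigma$.

A game $G$ with the same players *realizes* $T_\Gamma$ if certain *regular* strategies of $G$ project efficiently to strategies of $T_\Gamma$, and the following hold for some constant $\gamma$.

- **(R1)** Every best response in $G$ is regular, whatever the other players do.
- **(R2)** Suppose the other players are regular. Then a regular strategy costs at least $\gamma$ plus its cost in the projected profile. Every strategy of $T_\Gamma$ is the projection of a regular strategy that attains equality.

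**Lemma 6.** *If a game in $\mathcal G$ that realizes $T_\Gamma$ can be built from $\Gamma$ in polynomial time, then $\mathcal G$ simulates $f$.*

*Proof.* A path in $T_\Gamma$ takes a lane labelled $\sigma$ into $v_0$, and then lanes labelled $\sigma_1,\dots,\sigma_m$. It has $b+\sum_j(\sigma_j-\sigma)$ edges, so the distance bound gives $\sum_j(\sigma-\sigma_j)\ge0$. Its total toll is
$$2+\tau_0+\sum_j\big(H(\sigma_j)-H(\sigma)\big)=2+\tau_0+2M(q-\sigma)\sum_j(\sigma-\sigma_j)+M\sum_j(\sigma-\sigma_j)^2.$$
Thus every $P_\sigma$ has toll $2+\tau_0$, and every other feasible path has toll at least $2+\tau_0+M$.

The resource edges on any path cost between $-B$ and $B$ in total. Since $M\kappa>2B$, a path that is not of the form $P_\sigma$ is strictly worse than a path $P_\sigma$ through the same gate. So every best response is some $P_\sigma$.

Call a profile of $T_\Gamma$ proper if it consists of paths $P_\sigma$, with one player at each gate. Every PNE is proper. Otherwise some gate is shared and another is empty, and moving from the first to the second saves at least $M(g(2)-g(1))-2B>0$. By the same inequality, a best response from a proper profile keeps its gate.

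Identify the player at gate $i$ with player $i$ of $\Gamma$. On proper profiles, costs in $T_\Gamma$ and $\Gamma$ then differ by a constant. This verifies the two conditions of Definition 4 for $T_\Gamma$.

By (R1) and (R2), a best response in $G$ against regular strategies is regular and projects to a best response in $T_\Gamma$. By (R1), every PNE of $G$ is regular. So we may take as the proper profiles of $G$ the regular profiles whose projection is proper. ∎

The gates follow the symmetrization idea of [4], which is also used in [13].

## 3 Impact of the delay function on equilibrium computation in DncDaS

**Definition 5** ([13]). An instance of $\mathrm{DncDaS}(d)$ consists of $n$ players, a capability $b$, and a directed graph with source $s$, sink $t$ and edge lengths in $\{0,1\}$.

- Edges leaving $s$ have length 1.
- Every vertex other than $s$ and $t$ has exactly one outgoing edge of length 0, its default action. These edges form no cycle.
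- A strategy is a simple $s$–$t$ path of length at most $b$.
- Every edge has delay $d$.

We call the functions of a game *admissible* if they satisfy the first row of Table 1.

| | $\mathrm{CG}(f)$ | $\mathrm{DncDaS}(d)$ | $\mathrm{GMG}(r_g,r_m)$ |
|---|---|---|---|
| Admissible functions | all | nondecreasing, polynomially bounded, $0<d(1)<d(2)$ | nonincreasing, polynomially bounded in absolute value, $r_g>0>r_m$, $r_g(1)>r_g(2)$ |
| Fast if and only if | $f$ is tame | $d$ is tame | $r_g$ and $r_m$ are tame |
| PLS-hard with advice if | $f$ is rich | $d$ is rich | $r_g$ or $r_m$ is rich |
| PLS-complete for | $f=x+1/x$ | $d=x+1/x$ | $r_g=1/x,\ r_m=-1$ |

*Table 1. Conditions on the shared functions. A class with admissible functions that is not fast is slow.*

**Theorem 2.** *Let $d$ be admissible. Then $\mathrm{DncDaS}(d)$ simulates $d$. It is fast if $d$ is tame and slow otherwise, and it is PLS-hard with advice if $d$ is rich. All of this also holds on series-parallel graphs.*

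*Proof.* By Lemma 2, Lemma 6 and Theorem 1, it suffices to realize $T_\Gamma$ on a series-parallel graph. Take $f=g=d$ and $\kappa=d(1)$, and allow all paths with at most $b$ edges.

Replace each edge $e$ by a chain of $a_e$ edges. The first edge of the chain has length 1 and the others have length 0. For a private edge, use $n$ parallel copies of the chain.

The interior vertices of the chains now have default actions. We supply the remaining ones with a costly detour, as in [13]. For each original vertex $u\ne s,t$, choose one outgoing edge $(u,u')$ and add a path of $Z\ge2$ zero-length edges from $u$ to $u'$. Here $Z$ is a polynomially bounded integer with
$$Zd(1)>d(n)\sum_ea_e.$$
The resulting graph is acyclic, series-parallel and of polynomial size, and it satisfies Definition 5.

Call a strategy regular if it uses no detour. It projects to a path of $T_\Gamma$, and its length is the number of edges of that path. A regular strategy costs at most $d(n)\sum_ea_e$, while a detour costs at least $Zd(1)$. This gives (R1).

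In a regular profile, the chain of a gate or resource edge costs $a_ed(x_e)$. A copy of a private edge costs at least $a_ed(1)$, with equality if no other player uses it. One of the $n$ copies is always free. This gives (R2) with $\gamma=0$. ∎

## 4 Impact of the payoff functions on equilibrium computation in GMG

**Definition 6** ([13]). An instance of $\mathrm{GMG}(r_g,r_m)$ consists of $n$ players, a capability $b$, and gold and mine sites on finitely many horizontal lines. The sites have distinct horizontal coordinates. A strategy assigns a line to each coordinate and is piecewise constant with at most $b$ pieces. A player earns $r_g(x)$ for each gold site and $r_m(x)$ for each mine that they cover, where $x$ is the number of players covering that site.

We regard negated payoffs as costs, and we identify strategies that cover the same sites. The new difficulty is that a player may jump to any line at any point. We use mines to make the useful jumps follow a network.

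**Theorem 3.** *Let $(r_g,r_m)$ be admissible. Then $\mathrm{GMG}(r_g,r_m)$ simulates both $-r_g$ and $-r_m$. It is fast if both functions are tame and slow otherwise, and it is PLS-hard with advice if either function is rich.*

*Proof.* Again it suffices to realize $T_\Gamma$. Take $f\in\{-r_g,-r_m\}$, $g=-r_g$ and $\kappa=-r_m(1)$, and allow the paths with exactly $b$ edges. Every mine costs at least $\kappa$.

**Layout.** Order the vertex set $V$ of $T_\Gamma$ topologically, so that the two ends of each gate and resource edge are consecutive. This is possible because these edges are vertex-disjoint and their tails have no other outgoing edges.

Create one line for each gate and resource edge, and $nb$ lines for each private edge. A line *enters* or *leaves* a vertex if its edge does.

Give the vertices disjoint horizontal zones in topological order. The zone of $v$ has six parts from left to right. The integers $\lambda$ and $Z$ are chosen below.

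1. The *entry block* consists of $\lambda$ consecutive intervals called *rounds*. Each round has one mine on every line that does not enter $v$.
2. Each line leaving $v$ has a *guard* of $Z$ mines.
3. There is a *switch point* $p_v$.
4. Each line entering $v$ has a guard of $Z$ mines.
5. The *exit block* consists of $\lambda$ rounds. Each has one mine on every line that does not leave $v$.
6. Each line of an edge $e$ leaving $v$ has a *payload* of $a_e$ sites. They are gold for a gate and mines for a private edge. For a resource edge, the site is of the kind whose cost is $f$.

Omit parts 1 and 2 for $s$, and parts 4–6 for $t$. There are $R=2\lambda(|V|-1)$ rounds in all.

Let $A$ be the total number of payload sites times $\max(r_g(1),|r_m(n)|)$. The payloads contribute between $-A$ and $A$ to any player's cost. Choose $\lambda$ with $(\lambda-b)\kappa>2A$, put $\gamma=\kappa(R-2\lambda b)$, and choose $Z$ with $Z\kappa>\gamma+2A$. Polynomially bounded values suffice.

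**Regular strategies.** A strategy is regular if it follows the lines of an $s$–$t$ path with $b$ edges and changes lines at the switch points. It covers the payloads of these lines and no guard mine.

On the line of an edge $(u,v)$, a regular strategy avoids the exit block of $u$ and the entry block of $v$. It hits one mine in each of the remaining $R-2\lambda b$ rounds. All these mines lie on private lines, since only private edges skip vertices.

The other players visit at most $(n-1)b$ lines, so each private edge has a line that none of them visits. Choosing such lines gives (R2). It also shows that some regular strategy costs at most $\gamma+A$, whatever the other players do.

**Best responses.** Consider any best response. It covers no complete guard, since it would then cost at least $Z\kappa-A>\gamma+A$. It avoids the mines in more than $2\lambda b-\lambda+b$ rounds, since it would otherwise cost at least $\gamma+(\lambda-b)\kappa-A>\gamma+A$.

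At most $b-1$ rounds contain a change of line. So more than $2\lambda b-\lambda$ avoided rounds lie inside single pieces. A piece on a line of $(u,v)$ can avoid only rounds in the exit block of $u$ or the entry block of $v$, and each block has $\lambda$ rounds. Hence there are exactly $b$ pieces, and each contains a round from both of its blocks.

Let the pieces lie on lines of the edges $(x_1,y_1),\dots,(x_b,y_b)$. The first piece is unbounded on the left and covers no complete guard, so $x_1=s$. Likewise $y_b=t$.

For $j<b$, the entry block of $y_j$ lies to the left of the exit block of $x_{j+1}$. Hence $y_j\ne t$ and $x_{j+1}\ne s$, and the guards at these vertices are present. They force piece $j$ to end in parts 1–4 of the zone of $y_j$, and piece $j+1$ to begin in parts 2–5 of the zone of $x_{j+1}$. Thus $y_j=x_{j+1}$, and the change of line occurs in parts 2–4 of that zone.

In these parts, the two lines carry only their guards. Moving the change to the switch point would drop every covered guard mine and add no site. A best response therefore already covers the same sites as a regular strategy. This proves (R1). ∎

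## 5 Case study: power-law delays

We now locate familiar functions in the classification. The next theorem shows that they are rich without using any arithmetic information about their values.

**Theorem 4.** *Let $f$ be smooth on $[1,\infty)$. Suppose that some derivative of $f$ is an absolutely convergent integral*
$$f^{(p)}(x)=\int_0^\infty e^{-xy}\varphi(y)\,dy\qquad(x\ge1),$$
*where $\varphi$ is continuous on $(0,\infty)$ and has finitely many zeros. Then $N_f(h)\ge2^{\Omega(\sqrt h)}$.*

*Proof.* We use a theorem of Borwein, Erdélyi and Kós [3]. There is an absolute constant $c$ with the following property: a polynomial of degree at most $L$, with coefficients of modulus at most 1 and constant term of modulus 1, has at most $c\sqrt L$ zeros in $[-1,1]$. Dividing by a power of the variable, the same bound holds in $(0,1)$ for every nonzero polynomial of degree at most $L$ with coefficients in $\{-1,0,1\}$.

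Integrating $p$ times over unit intervals gives
$$\Delta^pf(x)=\int_0^\infty e^{-xy}\psi(y)\,dy,\qquad \psi(y)=\Big(\frac{1-e^{-y}}y\Big)^p\varphi(y).$$
Let $\psi$ have $z$ zeros, and put $R=\lfloor c\sqrt L\rfloor+z+1$. Give each $a\in\{0,1\}^L$ the *signature*
$$\Big(\sum_{i=0}^{L-1}a_i\,\Delta^pf(x+i)\Big)_{x=1,\dots,R}.$$

Suppose that $a\ne a'$ have the same signature, and let $P(u)=\sum_i(a_i-a_i')u^i$. Then
$$\int_0^\infty e^{-y}\,Q(e^{-y})\,P(e^{-y})\,\psi(y)\,dy=0$$
for every polynomial $Q$ of degree less than $R$. The function $P(e^{-y})\psi(y)$ has fewer than $R$ zeros, so we can choose $Q$ such that $Q(e^{-y})$ changes sign exactly where this function does. The integrand then has one sign and finitely many zeros, a contradiction.

So there are $2^L$ signatures. For large $h$ and $L=\lfloor h/2\rfloor$, each of their $R$ coordinates lies in $S_f(h)$. Hence $N_f(h)\ge2^{L/R}$. ∎

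For example, $\log(1+x)$ is rich: take $p=1$ and $\varphi(y)=e^{-y}$.

**Corollary 1.** *A finite sum $\sum_jc_jx^{\alpha_j}$ with real coefficients and exponents is tame if it is a polynomial, and rich otherwise. For an admissible delay $d$ of this form, $\mathrm{DncDaS}(d)$ is therefore fast in the first case, and slow and PLS-hard with advice in the second.*

*Proof.* Polynomials are tame. Otherwise, assume that the exponents are distinct and the coefficients nonzero. Take a positive integer $p$ larger than every $\alpha_j$. The integral representation of Theorem 4 holds with
$$\varphi(y)=\sum_jc_j\,\frac{\alpha_j(\alpha_j-1)\cdots(\alpha_j-p+1)}{\Gamma(p-\alpha_j)}\,y^{p-\alpha_j-1},$$
where $\Gamma$ here is Euler's gamma function. A term vanishes only if $\alpha_j$ is a nonnegative integer. So $\varphi$ is a nonzero finite sum of powers, and it has finitely many positive zeros by Descartes' rule. Apply Theorems 4 and 2. ∎

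Advice is used only to name a ladder. We can remove it when ladders can be computed.

**Theorem 5.** *Finding a PNE is PLS-complete in each of the following classes:*

- *$\mathrm{CG}(x+1/x)$;*
- *$\mathrm{DncDaS}(x+1/x)$, even on series-parallel graphs;*
- *GMG with $r_g(x)=1/x$ and $r_m(x)=-1$.*

*Proof.* The costs are rational and best responses are computable in polynomial time [13], so the problems are in PLS. The functions are admissible.

Put $\iota(x)=1/x$. The fifth differences of $x+1/x$ and $-1/x$ are $\pm\Delta^5\iota$. By Theorems 1–3, it suffices to compute ladders for $\iota$ of polynomial height in polynomial time.

Let $P$ be the product of the first $k$ primes, and fix $j\in\{1,\dots,k\}$. The Chinese remainder theorem gives integers $0\le a_p<p$ and $0\le a\le k$ with
$$\frac{2^{k-j}}P=\sum_{p\mid P}a_p\,\iota(p)-a\,\iota(1),$$
where $p$ ranges over these primes. Apply (1) five times. This expresses $2^{k-j}/P$ through values of $\Delta^5\iota$ and the numbers $\Delta^i\iota(1)=(-1)^i/(i+1)$ for $0\le i\le4$, with polynomially bounded integer coefficients.

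Ten times each of the latter numbers is an integer multiple of $\Delta^5\iota(1)=-1/6$. So $W_j=10\cdot2^{k-j}/P$ is the required ladder. ∎

*Remark.* In these instances of DncDaS and GMG, hardness comes from intermediate capability. For $b=1$ and for unbounded $b$, DncDaS is an ordinary symmetric network game and is solved by [4]. GMG is a game on parallel links for $b=1$. For unbounded $b$, every player covers all the gold and no mine.

**Theorem 6.** *Let $\alpha\in\mathbb R\setminus\{0,1,2,\dots\}$. Every PLS problem reduces in deterministic quasi-polynomial time to finding a PNE in any class that simulates $x^\alpha$ or $-x^\alpha$. This includes $\mathrm{DncDaS}(x^\alpha)$ for $\alpha>0$, and GMG with $r_g(x)=x^\alpha$ and $r_m(x)=-1$ for $\alpha<0$.*

Appendix B gives the proof. For positive integers $\alpha$, in contrast, best-response dynamics solve $\mathrm{DncDaS}(x^\alpha)$ in polynomial time.

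*Remark.* Our lower bounds concern exact equilibria. With polynomially bounded costs, a sequence of moves that each gain at least $\varepsilon$ has length at most $\mathrm{poly}(\mathrm{size})/\varepsilon$. For functions that are neither tame nor rich, we prove slow convergence but not PLS-hardness. We also leave open whether $\sqrt x$ is hard under polynomial-time reductions without advice.

## A Proof of Lemma 1

If $f$ is tame with constant $c$, then $N_f(h)\le(2h^{c+2}+1)^c$.

The converse is an inverse theorem of Freiman type. We use a dissociation argument in the style of [12]. Suppose that $N_f(K)\le K^c$ for all $K\ge2$, where $c$ is a positive integer. Fix $h\ge2$.

**Rank.** Call $X\subseteq\{1,\dots,h\}$ *$K$-free* if the values $(f(x))_{x\in X}$ satisfy no nontrivial integer relation with coefficients of absolute value at most $K$. For $K\ge h$, such a set yields $(K+1)^{|X|}$ distinct elements of $S_f(K)$, so $|X|\le c$.

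The largest size $r(K)$ of a $K$-free set is nonincreasing in $K$. Put $K_0=h$ and $K_{i+1}=K_i^{c+4}$. Then some $K=K_i$ with $i\le c$ satisfies $r(K)=r(K^{c+4})$. Call this number $r$, and let $\theta\in\mathbb R^r$ list the values of $f$ on a $K^{c+4}$-free set of size $r$.

This set is also a maximal $K$-free set. So for every $x\le h$ we can write $f(x)=\langle v_x,\theta\rangle$, where $v_x\in\mathbb Q^r$ has entries of absolute value at most $K$ and a common denominator of at most $K$.

**Denominators.** Let $H_y$ be the subgroup of $\mathbb Q^r/\mathbb Z^r$ generated by $v_1,\dots,v_y$. Each generator has order at most $K$. Hence $|H_y|\le K|H_{y-1}|$, and every element of $H_y$ has a representative $\sum_{x\le y}b_xv_x$ with integers $0\le b_x<K$.

Suppose that $|H_h|>K^c$, and choose $y$ with $K^c<|H_y|\le K^{c+1}$. Let $w$ be the difference of the representatives of two distinct elements of $H_y$. Then $|H_y|\,w$ is a nonzero integer vector. Its entries have absolute value at most $K^{c+1}\cdot hK^2\le K^{c+4}$, so $\langle w,\theta\rangle\ne0$. The representatives thus give more than $K^c$ distinct elements of $S_f(K)$, a contradiction.

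So $Q=|H_h|\le K^c$. Each $f(x)=\langle Qv_x,\theta/Q\rangle$ is an integer combination of the same $r\le c$ reals. Its coefficients have absolute value at most $K^{c+1}\le h^{(c+1)(c+4)^c}$. Hence $f$ is tame. ∎

## B Proof of Theorem 6

We build the ladder from high-order finite differences, as [7] does for $1/x$. The usual $K$th difference has exponentially large coefficients, so we vary the step sizes. The bound in the next lemma is that of Belov and Konyagin [2], and the passage from cosine sums to products follows Odlyzko [8]. We include a proof because we need nested products, small exponents and an algorithm.

**Lemma 7.** *In time $\exp(O(\log^4K))$ one can find $a_1,\dots,a_K\in\{1,\dots,K\}$ such that, for every $j\le K$, the polynomial $P_j(z)=\prod_{i\le j}(z^{a_i}-1)$ has coefficients of absolute value at most $\exp(O(\log^4K))$.*

*Proof.* Assume that $K$ is large. Put $\Lambda=\ln(10K)$ and $L=\lceil16\Lambda^3\rceil$. We first find $u_1=1$ and $u_2,\dots,u_L\in(0,1]$ with
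$$\sum_{l=1}^L\sin(u_ly)\ge0\qquad(0\le y\le\pi K).\tag{2}$$
For $y\le\pi$, every term is nonnegative.

Let $\operatorname{Si}(y)=\int_0^y\frac{\sin t}t\,dt$. We have $\operatorname{Si}(y)\le y$, and $\operatorname{Si}(y)\ge\operatorname{Si}(2\pi)>1.4$ for $y\ge\pi$. So if $\ln u$ is uniform on $[-\Lambda,0]$ and $\pi\le y\le\pi K$, then
$$\mathbb E\sin(uy)=\frac{\operatorname{Si}(y)-\operatorname{Si}\big(y/(10K)\big)}\Lambda\ge\frac1\Lambda.$$
By Hoeffding's inequality, the mean of $L$ independent samples falls below $1/(2\Lambda)$ with probability at most $(10K)^{-2}$. By a union bound, some sample has mean at least $1/(2\Lambda)$ at every point of a grid of spacing $1/(8\Lambda)$ in $[\pi,\pi K]$.

Round each $u_l$ up to a multiple of $K^{-3}$, and replace $u_1$ by 1. The mean on the grid remains at least $1/(4\Lambda)$. Now search all $K^{3L}$ rounded tuples, evaluating the sines to within $1/(16\Lambda)$. This finds a tuple with $u_1=1$ whose mean on the grid is at least $1/(8\Lambda)$. The mean is 1-Lipschitz in $y$, so (2) follows.

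For $\tau=0,\dots,K$, let $A_\tau$ be the multiset union over $l$ of the sets $\{1,\dots,\lfloor\tau u_l\rfloor\}$. These multisets are nested. Each step adds at most $L$ elements, and $K\le|A_K|\le KL$. For $0<\theta\le\pi$,
$$\sum_{a\in A_\tau}\cos a\theta=\sum_l\left(\frac{\sin\big((\lfloor\tau u_l\rfloor+\frac12)\theta\big)}{2\sin(\theta/2)}-\frac12\right)\ge-\frac{L\theta/2}{2\sin(\theta/2)}-\frac L2\ge-2L.$$
Here we used (2) at $y=\tau\theta$, together with $|\lfloor\tau u_l\rfloor+\frac12-\tau u_l|\le\frac12$. By symmetry and periodicity, the bound $-2L$ holds for all real $\theta$.

Put $\rho=1-1/(KL)$. Since $\rho|1-e^{i\phi}|^2\le|1-\rho e^{i\phi}|^2$,
$$\sum_{a\in A_\tau}\ln|1-e^{ia\theta}|\le\frac{KL}2\ln\frac1\rho-\sum_{m\ge1}\frac{\rho^m}m\sum_{a\in A_\tau}\cos(am\theta)\le1+2L\ln(KL).$$

List the elements of $A_K$ in order of appearance, and let $a_1,\dots,a_K$ be the first $K$. Every prefix consists of some $A_\tau$ and at most $L$ further elements. So on the unit circle,
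$$|P_j|\le e\cdot2^L(KL)^{2L}=\exp(O(\log^4K)).$$
This also bounds the coefficients of $P_j$. ∎

*Proof of Theorem 6.* Let $f(x)=x^\alpha$. Negating the coefficients turns a ladder for $f$ into one for $-f$. By Theorem 1, it therefore suffices to compute a ladder for $f$ of length $k$, with height and running time $\exp(O(\log^4k))$.

Put $j_0=\max(5,\lceil\alpha\rceil)$, $K=j_0+k$ and $x_0=2K(K+\lceil|\alpha|\rceil)$. Let $E$ be the shift operator, $Ef(x)=f(x+1)$. With the polynomials of Lemma 7, define
$$V_j=\big(P_j(E)f\big)(x_0)=a_1\cdots a_j\int_{[0,1]^j}f^{(j)}\Big(x_0+\sum_{i\le j}a_iy_i\Big)\,dy.$$
The derivative $f^{(j)}$ never vanishes and has a known sign, so the same is true of $V_j$.

For $j\ge j_0$, $x\ge x_0$ and $y\ge0$,
$$|f^{(j+1)}(x+y)|\le\frac{|\alpha-j|}{x_0}\,|f^{(j)}(x)|.$$
Since $a_{j+1}\le K$, this gives $0<|V_{j+1}|\le|V_j|/2$ for $j_0\le j<K$.

For $j\ge5$, the quotient $P_j(z)/(z-1)^5$ is an integer polynomial of degree at most $K^2$. Each division by $z-1$ multiplies the largest absolute value of a coefficient by at most $K^2+1$. Since $\Delta=E-1$, we have $|V_j|\in S_{\Delta^5f}(h)$ for some $h=\exp(O(\log^4K))$. The numbers $|V_{j_0+1}|,\dots,|V_K|$ form the required ladder.

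The two named classes simulate $x^\alpha$ and $-x^\alpha$, respectively, by Theorems 2 and 3. ∎
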